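# A Short Proof of the Necessary Condition for Epoch-wise Double Descent in Two-layer Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model shows epoch-wise double descent when its generalisation error falls, rises and then falls again during training. In a decoupled two-layer linear network, this error is a sum of curves, one for each weight. Olmin and Lindsten (2024) proved that double descent requires one of these curves to have an inflection point between the earliest and the latest of their minima. We give a shorter proof, which neither solves the training dynamics nor evaluates a second derivative. Double descent forces the slope of some individual curve to drop, and the extreme value theorem, applied to that slope, produces the inflection point. The argument covers the original result in full and yields its two scenarios for any number of weights. It also applies unchanged to decoupled linear networks of any depth.

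## 1 Introduction

Early stopping rests on the expectation that a generalisation error which has begun to rise will not come down again. Epoch-wise double descent, observed in deep networks by Nakkiran et al. (2021), shows that this expectation can fail. In linear regression, the phenomenon has been explained by features being learned at different speeds, so that the error is a superposition of U-shaped curves with separated minima (Heckel and Yilmaz, 2021; Pezeshki et al., 2022).

Olmin and Lindsten (2024) carry this explanation over to two-layer linear networks, building on the decoupled dynamics of Saxe et al. (2014), Gidel et al. (2019) and Tarmoun et al. (2021). Their main result is a necessary condition for double descent: some individual error curve must have an inflection point in the time window between the first and the last of the individual minima. This is their Proposition 3, with Corollary 1 treating two weights.

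Their proof, which is the only one we know of, is by convexity. Without inflection points, all of the curves are convex in the window, and so is their sum. To exclude concave curves, they first determine the curvature of each curve near its minimum (their Lemma 2), by differentiating the error twice along the flow. When the minimum is reached only at infinite time, the second derivative vanishes there. This case is handled by solving a quadratic equation, distinguishing real from complex roots, bounding the roots and testing the sign at an intermediate point. Convergence of the weights is taken from a closed-form solution of the flow.

In this paper, we replace the convexity of all curves by a comparison of three values of the slope of one curve. The curvature lemma is then unnecessary, as are the closed-form solution and the limit of the weights. Specifically, we

- Prove the necessary condition using only that each weight is non-decreasing, is analytic in time and starts at or below its true value. The whole proof consists of Appendices A.1 and A.4.
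- Give short proofs of two accompanying results of Olmin and Lindsten (2024), the closed-form solution and the count of inflection points, removing a restriction from the latter. Our proof of the necessary condition uses neither.

We keep one observation from the original proof, namely that the signs of the individual slopes confine a rise followed by a fall to the window. The device of locating an interior extremum by comparison with the endpoints is the classical one behind the theorems of Rolle and Darboux. Related questions about sums of unimodal functions arise for mixture densities, see e.g. Kemperman (1991) and Došlá (2009). Exact solutions for unbalanced two-layer networks have also been derived through Riccati equations and hyperbolic coordinates (Saxe et al., 2014; Tarmoun et al., 2021; Kunin et al., 2024).

## 2 Preliminaries

We work in the setting of Olmin and Lindsten (2024). The network maps a row vector $x$ to $xW^\top$, where $W=W^{(2)}W^{(1)}$. Given data matrices $X$ and $Y$ with $n$ rows, it is trained by gradient flow on the mean squared error, with learning rates $\eta_a,\eta_b\ge 0$:

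$$
\frac{dW^{(1)}}{dt}=\frac{\eta_a}{n}{W^{(2)}}^{\top}\big(Y^\top X-WX^\top X\big),\qquad
\frac{dW^{(2)}}{dt}=\frac{\eta_b}{n}\big(Y^\top X-WX^\top X\big){W^{(1)}}^{\top}. \tag{1}
$$

The data are assumed to satisfy $n^{-1}X^\top X=V\Lambda V^\top$ and $n^{-1}Y^\top X=U\Sigma V^\top$. Here $U$ and $V$ are orthogonal, and $\Lambda$ and $\Sigma$ are diagonal with entries $\lambda_i,\sigma_i\ge0$.

A prime denotes a time derivative, and *analytic* means real-analytic. An *inflection point* of a curve is a time $\hat t>0$ such that the second derivative is strictly positive just to one side of $\hat t$ and strictly negative just to the other.

Beyond elementary calculus, we use two standard facts. First, an analytic function on an interval either vanishes identically or has isolated zeros. Second, if a vector field is analytic on an open set $D$, then each initial value in $D$ determines a unique maximal solution. This solution is analytic, and it exists for all $t\ge0$ unless it leaves every compact subset of $D$ in finite time (Teschl, 2012, Chapters 2 and 4).

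## 3 Theory

We first recall the scalar dynamics and the error curves that they generate, and then state the necessary condition. Proofs are collected in Appendix A.

### 3.1 Decoupled dynamics

For orthonormal vectors $r^{(i)}$, the flow (1) preserves weights of the form

$$
W^{(1)}=\sum_i a_i\,r^{(i)}V_{:,i}^\top,\qquad W^{(2)}=\sum_i b_i\,U_{:,i}\,{r^{(i)}}^\top .
$$

With $z_i=a_ib_i$, it reduces to $a_i'=\eta_ab_i(\sigma_i-\lambda_iz_i)$ and $b_i'=\eta_ba_i(\sigma_i-\lambda_iz_i)$. The quantity $\gamma_i=\eta_ba_i^2-\eta_ab_i^2$ is conserved. Writing $\eta=\sqrt{\eta_a\eta_b}$, we have $(\eta_ba_i^2+\eta_ab_i^2)^2=\gamma_i^2+4\eta^2z_i^2$, and so

$$
z_i'=\sqrt{\gamma_i^2+4\eta^2z_i^2}\,(\sigma_i-\lambda_iz_i). \tag{2}
$$

The choice $\eta=0$ gives the *one-layer* dynamics, and $\gamma_i=0$ gives the *balanced* dynamics. For $\lambda_i>0$, we write $z_i^*=\sigma_i/\lambda_i$.

**Lemma 1.** *Let $\lambda_i>0$ and $z_i(0)<z_i^*$. Suppose that either $\gamma_i\ne0$, or $\eta>0$ and $z_i(0)>0$. Then the solution of (2) is defined and analytic on $[0,\infty)$, and it increases strictly to the limit $z_i^*$.*

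The proof is in Appendix A.1. The necessary condition needs nothing more from the dynamics. For completeness, we also derive the explicit solution in Appendix A.2, by showing that $1/(\sigma_i-\lambda_iz_i)$ obeys a linear equation.

**Proposition 1** (Olmin and Lindsten, 2024, Proposition 1). *Under the assumptions of Lemma 1, put $\kappa=\sqrt{\gamma_i^2\lambda_i^2+4\eta^2\sigma_i^2}$ and*

$$
C=\frac{\kappa\sqrt{\gamma_i^2+4\eta^2z_i(0)^2}+\gamma_i^2\lambda_i+4\eta^2\sigma_iz_i(0)}{\lambda_i\big(\sigma_i-\lambda_iz_i(0)\big)} .
$$

*Then*

$$
z_i^*-z_i(t)=\frac{2C\kappa^2e^{\kappa t}}{\lambda_i\big(C^2\lambda_i^2e^{2\kappa t}+8C\eta^2\sigma_ie^{\kappa t}-4\gamma_i^2\eta^2\big)}=\mathcal O(e^{-\kappa t}). \tag{3}
$$

### 3.2 Epoch-wise double descent

Test data follow the linear model $y=x\overline W^\top+\epsilon$, where $x$ and $\epsilon$ are independent centred Gaussians. As in Olmin and Lindsten (2024), the covariance of $x$ is identified with the sample covariance $V\Lambda V^\top$. Put $Z=U^\top WV$ and $\bar Z=U^\top\overline WV$. The generalisation error $\frac12\mathbb E\|y-xW^\top\|^2$ then equals $\frac12\sum_{i,j}\lambda_j(Z-\bar Z)_{ij}^2$ plus a constant. Since only the diagonal entries $z_i$ of $Z$ move, it takes the form

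$$
\mathcal L_{G}(t)=\sum_{i\in S_A}\mathcal L_{G,i}(t)+\text{const.},\qquad
\mathcal L_{G,i}(t)=\frac{\lambda_i}{2}\big(z_i(t)-\bar z_i\big)^2. \tag{4}
$$

Here $\bar z_i=\bar Z_{ii}$, and the finite set $S_A$ indexes the *active*, that is non-constant, weights. Multiplying a curve by a positive constant does not move its inflection points, so its normalisation is immaterial.

The original result assumes the following for every $i\in S_A$:

- (i) $0\le z_i(0)\le\bar z_i$.
- (ii) $\bar z_i=(1-\rho_i)z_i^*$ for some $\rho_i\in[0,1]$.
- (iii) $z_i(0)>0$ if $\gamma_i=0$, and $z_i(0)<\bar z_i$ if $\rho_i=0$.
- (iv) $\sigma_i>0$, and hence $\lambda_i>0$.
- (v) $\gamma_i$ and $\eta$ are not both zero.

These conditions imply the assumptions of Lemma 1. We denote the time at which a weight reaches its true value by

$$
t_i=\inf\{t\ge0:\ z_i(t)=\bar z_i\}\in[0,\infty],
$$

and set $t_{\min}=\min_{i\in S_A}t_i$ and $t_{\max}=\max_{i\in S_A}t_i$. Olmin and Lindsten (2024) write $t_i^{(1-\rho_i)z_i^*}$ for $t_i$. Both extreme values are allowed: $t_i=0$ when $z_i(0)=\bar z_i$, and $t_i=\infty$ when $\rho_i=0$.

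#### 3.2.1 Shape of the error curves

The next lemma describes which inflection points are available. It helps in interpreting the necessary condition.

**Lemma 2.** *Under conditions (i)–(v), the curve $\mathcal L_{G,i}$ has at most two inflection points in $(0,t_i)$. If $\rho_i>0$, it has exactly one further inflection point, which lies in $(t_i,\infty)$.*

This contains Lemma 3 of Olmin and Lindsten (2024), where the positions of three inflection points are determined only for $0<\rho_i<5/7$. Our proof, in Appendix A.3, starts from the same cubic polynomial as theirs. It uses the sum of the roots in place of the discriminant, Routh's criterion and the critical points of the cubic.

When they exist, we write $\hat t_i^-$ for the last inflection point before $t_i$, and $\hat t_i^+$ for the first one after $t_i$.

#### 3.2.2 The necessary condition

A double descent pattern contains a rise followed by a fall. By the mean value theorem, there are then times $s$ and $u$ with

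$$
0\le s<u,\qquad \mathcal L_G'(s)>0>\mathcal L_G'(u). \tag{5}
$$

As in the original proof, this is the only property of double descent that is used.

**Proposition 2** (main result). *Let the active weights follow (2) under conditions (i)–(v). More generally, let them be any non-decreasing analytic functions on $[0,\infty)$ with $z_i(0)\le\bar z_i$, and let $\lambda_i>0$. If the error (4) satisfies (5), then some curve $\mathcal L_{G,k}$ has an inflection point $\hat t$ such that*

$$
\text{(a)}\quad t_k<\hat t<t_{\max}\qquad\text{or}\qquad\text{(b)}\quad t_{\min}<\hat t<t_k .
$$

*In particular, double descent requires an inflection point of an individual error curve in $(t_{\min},t_{\max})$.*

Under conditions (i)–(v), the last sentence is Proposition 3 of Olmin and Lindsten (2024).

The idea of the proof, given in Appendix A.4, is as follows. The total slope is smaller at $u$ than at $s$, so the same holds for the slope of some single curve. If that slope is positive at $s$, it has climbed from zero and then dropped, so it has a peak. Otherwise, it has dropped to a negative value from which it must recover, so it has a trough. A peak or a trough of the slope is an inflection point.

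**Corollary 1** (Olmin and Lindsten, 2024, Corollary 1). *Suppose that there are two active weights, following (2) under conditions (i)–(v), with $t_i<t_j$. If $\mathcal L_G$ shows double descent, then one of the two curves has an inflection point in $(t_i,t_j)$, and*

$$
\hat t_i^+<t_j\qquad\text{or}\qquad t_i<\hat t_j^- .
$$

For the two special dynamics, the inflection points can be read off from Appendix A.3.

- **One-layer dynamics ($\eta=0$).** The only inflection point occurs where $z_i/z_i^*=1-\rho_i/2$, provided that $\rho_i>0$. It comes after $t_i$, so scenario (b) is impossible. For two weights starting at zero with $\gamma_i=\gamma_j$, Corollary 1 becomes $\lambda_j\log(2/\rho_i)<\lambda_i\log(1/\rho_j)$.
- **Balanced dynamics ($\gamma_i=0$).** Inflection points occur when $z_i/z_i^*$ crosses either of the levels $\frac13\big(2-\rho_i\pm\sqrt{1-\rho_i+\rho_i^2}\big)$. The upper level belongs to scenario (a) and the lower level to scenario (b).

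## 4 Discussion

The proof shows that the inflection point condition comes from the monotonicity of the weights, and not from the particular form of (2). The eigenvalues $\lambda_i$ and the singular values $\sigma_i$ enter only when the times $t_i$ and $\hat t_i^\pm$ are evaluated. Like the original result, ours is a necessary condition and concerns decoupled weights. We close with two remarks on its scope.

**Deeper models.** Olmin and Lindsten (2024) suggest a similar condition for deep networks, based on approximate dynamics for a large, even number of layers divided into two groups. Proposition 2 gives the condition for the exact decoupled dynamics, at every depth and for arbitrary non-negative layer-wise learning rates. It suffices that $\lambda_i>0$ and $z_i(0)\le\min(\bar z_i,z_i^*)$ for each active weight, see Appendix A.5.

**The role of the initialisation.** The assumption $z_i(0)\le\bar z_i$ ensures that a positive slope has earlier been zero, and it cannot be dropped. Appendix A.6 gives an example in which one weight starts above its true value, and double descent occurs although no individual curve has an inflection point.

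# Supplementary material

## A Theoretical derivations

We omit the index $i$ whenever a single weight is considered.

### A.1 Proof of Lemma 1

The radicand in (2) is positive on $[z(0),z^*]$, so the right-hand side of (2) is analytic near this interval. The right-hand side is positive on $[z(0),z^*)$ and zero at $z^*$. The solution therefore increases strictly and, by uniqueness, never meets the constant solution $z^*$. It thus stays in a compact interval, and so is defined and analytic for all $t\ge0$. Its limit must be a zero of the right-hand side, and hence equals $z^*$. ∎

### A.2 Proof of Proposition 1

We use the reciprocal substitution familiar from integrals involving the square root of a quadratic. Put $w=1/(\sigma-\lambda z)$ and $q=\sqrt{\gamma^2+4\eta^2z^2}$, both positive by Lemma 1. Equation (2) gives $w'=\lambda qw$ and $q'=4\eta^2z/w$. Using $1+\lambda zw=\sigma w$ twice, we obtain

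$$
w''=\gamma^2\lambda^2w+4\eta^2\lambda z(1+\lambda zw)=\kappa^2w-4\eta^2\sigma .
$$

The assumptions give $\kappa>0$. With $p=\gamma^2\lambda+4\eta^2\sigma z(0)$, the solution of this linear equation is

$$
\kappa^2w=4\eta^2\sigma+c_+e^{\kappa t}+c_-e^{-\kappa t},\qquad c_\pm=\tfrac12\lambda w(0)\big(p\pm\kappa q(0)\big).
$$

Expanding the squares shows that $\kappa^2q(0)^2-p^2=4\gamma^2\eta^2/w(0)^2$, so $c_+c_-=-\lambda^2\gamma^2\eta^2$. If $\gamma\eta\neq0$, the same identity gives $\kappa q(0)>|p|$, while if $\gamma\eta=0$, the assumptions give $p>0$. Hence $c_+=\lambda^2C/2>0$ and $c_-=-2\gamma^2\eta^2/C$. Substituting into $z^*-z=1/(\lambda w)$ yields (3). ∎

### A.3 Proof of Lemma 2

Put $\xi=z/z^*$, $m=1-\rho$, $A=\gamma^2\lambda^2$ and $B=4\eta^2\sigma^2$. Then $\xi'=(1-\xi)\sqrt{A+B\xi^2}$, and the error curve is a positive multiple of $(\xi-m)^2$. Its second derivative is therefore a positive multiple of $(1-\xi)P(\xi)$, where

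$$
\begin{aligned}
P(\xi)&=(1+m-2\xi)(A+B\xi^2)+B\xi(\xi-m)(1-\xi)\\
&=-3B\xi^3+2(1+m)B\xi^2-(2A+mB)\xi+(1+m)A .
\end{aligned} \tag{6}
$$

By Lemma 1, inflection points correspond to sign changes of $P$ in $(\xi(0),1)$, and times before $t_i$ correspond to $\xi<m$.

If $B=0$, then $P$ is linear with root $(1+m)/2$, and the claim follows. If $B>0$ and $m=1$, then $P(1)=0$, which leaves at most two roots below $m$.

Now let $B>0$ and $m<1$. By conditions (i) and (iii), $A$ and $m$ are not both zero, so $P(m)>0>P(1)$. Counted with multiplicity, $P$ thus has one or three roots in $(m,1)$. By the first line of (6), each of them exceeds $(1+m)/2$. By the second line, the three roots of $P$ sum to $2(1+m)/3$, so they cannot all exceed $(1+m)/2$. Hence $(m,1)$ contains exactly one root, which is simple, and at most two roots lie below $m$. ∎

For the balanced dynamics, $A=0$ and $P(\xi)=-B\xi\big(3\xi^2-2(1+m)\xi+m\big)$. Its non-zero roots are the two levels given in Section 3.2.2.

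### A.4 Proof of Proposition 2 and Corollary 1

By Lemma 1 and condition (i), it suffices to prove the general version of the proposition. The slope of the $i$th curve is

$$
g_i=\mathcal L_{G,i}'=\lambda_i(z_i-\bar z_i)\,z_i' .
$$

Since $z_i$ is non-decreasing and starts at or below $\bar z_i$, the slope can be positive only after $t_i$ and negative only before $t_i$. It vanishes at $t_i$ if $t_i$ is finite.

By (5), some slope is positive at $s$ and some slope is negative at $u$. Hence

$$
t_{\min}<s<u<t_{\max}.
$$

Also by (5), $\sum_ig_i(s)>\sum_ig_i(u)$. We can therefore fix an index $k$ with

$$
g_k(s)>g_k(u).
$$

**Case $g_k(s)>0$.** Here $t_k<s<u$, and $g_k(s)$ exceeds both $g_k(t_k)=0$ and $g_k(u)$. The maximum of $g_k$ on $[t_k,u]$ is thus attained at an interior point $\hat t$, which satisfies (a).

**Case $g_k(s)\le0$.** Here $g_k(u)<0$, so $u<t_k$. There is a finite $v\in(u,t_k]$ with $g_k(v)>g_k(u)$. Indeed, we can take $v=t_k$ if $t_k$ is finite. If $t_k=\infty$ and there were no such $v$, the non-negative function $\mathcal L_{G,k}$ would tend to $-\infty$. Now $g_k(u)$ is below both $g_k(s)$ and $g_k(v)$. The minimum of $g_k$ on $[s,v]$ is thus attained at an interior point $\hat t$, which satisfies (b).

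In both cases, $\hat t$ is a local extremum of the non-constant analytic function $g_k$. The zeros of $g_k'$ are isolated, so $g_k'$ has a fixed non-zero sign just to either side of $\hat t$. The two signs differ because $\hat t$ is an extremum. Hence $\hat t$ is an inflection point of $\mathcal L_{G,k}$, which proves Proposition 2. ∎

In Corollary 1, we have $t_{\min}=t_i$ and $t_{\max}=t_j$. Scenario (a) forces $k=i$ and gives $\hat t_i^+\le\hat t<t_j$. Scenario (b) forces $k=j$ and gives $t_i<\hat t\le\hat t_j^-$. ∎

### A.5 Deep linear models

In a decoupled network with $L$ layers, each diagonal weight is a product $z=a_1\cdots a_L$, with one factor per layer, and

$$
a_\ell'=\eta_\ell(\sigma-\lambda z)\prod_{j\ne\ell}a_j,\qquad \eta_\ell\ge0 .
$$

The generalisation error is still given by (4). We have $z'=K(\sigma-\lambda z)$, where $K=\sum_\ell\eta_\ell\prod_{j\ne\ell}a_j^2\ge0$. Therefore

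$$
\sigma-\lambda z(t)=\big(\sigma-\lambda z(0)\big)\exp\Big(-\lambda\int_0^tK(\tau)\,d\tau\Big).
$$

If $\lambda>0$ and $z(0)\le z^*$, it follows that $z$ is non-decreasing and stays in $[z(0),z^*]$. Then $(a_\ell^2)'=2\eta_\ell z(\sigma-\lambda z)$ is bounded, so the solution exists for all $t\ge0$. It is analytic because the vector field is polynomial. If also $z(0)\le\bar z$ for every active weight, Proposition 2 applies. ∎

### A.6 Double descent without inflection points

Take $\eta=0$ and three weights with $\lambda_i=1$ and

$$
\big(\gamma_i,\sigma_i,z_i(0),\bar z_i\big)=(2,2,0,2),\quad(2,3,2,0),\quad\big(\tfrac12,1,0,1\big).
$$

Conditions (i)–(v) hold, except that $z_2(0)>\bar z_2$. The solutions of (2) are $2-2e^{-2t}$, $3-e^{-2t}$ and $1-e^{-t/2}$, so

$$
2\mathcal L_{G,1}=4e^{-4t},\qquad 2\mathcal L_{G,2}=9-6e^{-2t}+e^{-4t},\qquad 2\mathcal L_{G,3}=e^{-t}.
$$

The first and third curves are strictly convex. The second is strictly concave, since $-24e^{-2t}+16e^{-4t}<0$ for $t\ge0$. Hence none of them has an inflection point. Nevertheless,

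$$
2\mathcal L_G'(t)=-e^{-t}\big(1-12e^{-t}+20e^{-3t}\big)
$$

is negative at $t=0$, positive at $t=\log2$ and negative for all large $t$. The total error therefore falls, rises and falls again.
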